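# Well-Posed Rigid Body Dynamics with Patch Contacts through Positive Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the closed subanalytic sets on which frictionless dynamics with impacts is well-posed. Local existence and uniqueness hold for all subanalytic forces that are Lipschitz in the state if and only if the set has locally positive reach. No convexity, constraint qualification or description by analytic inequalities is assumed. We apply this criterion to the complementarity Lagrangian system (CLS) for padded polytopes. Dietz, Nurkanović, Albrecht and Diehl proved uniqueness for two planar bodies on intervals with positive contact force, no impact and a fixed active set. We obtain existence and uniqueness for all time, for any number of bodies in any dimension, through impacts, active set changes and their accumulation points. Equivalent contact points (ECP) are unique whenever the contacts form no cycle. Examples show that uniqueness fails without padding, and for forces that are merely $C^\infty$.

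## I. INTRODUCTION

Simulation and optimal control of manipulation tasks require a contact model in which the initial state and the control determine the motion. For bodies with flat faces this is delicate, since they may touch along whole patches and their signed distance function (SDF) is not differentiable.

In [1], such an SDF was embedded into a CLS for two planar padded polytopes, using the ECP of [2] and Moreau's impact law [3]. The main result [1, Proposition 2] gives uniqueness on intervals where the contact force is positive, no impact occurs and the active set of the SDF is constant. Uniqueness of whole trajectories is then inferred by joining such intervals. That inference needs further assumptions. The next contact mode has to be unique, and events must not accumulate at an instant from the right. For $C^\infty$ forces, uniqueness fails even with one degree of freedom [4], [5], [8].

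The classical remedy is analyticity [6], [7]. The most general published theorem that we know is due to Ballard [8]. It gives existence and uniqueness for analytic forces and finitely many analytic constraints with linearly independent active gradients. Analytic data also suffice for a particle with one frictional contact, where divergent formal solutions appear [9]. For nonsmooth prox-regular sets, existence is studied in [10], but uniqueness is not.

Padded polytopes violate both of Ballard's assumptions on the constraints. The curvature jumps where a face meets a rounded edge, and a spatial box on a table has four active vertex constraints of rank three. Replacing analytic constraints by semialgebraic ones is not harmless either, as Norton's dome shows [11]. For that example, it was recently shown that a sphere of positive radius does not leave the apex spontaneously [12].

### A. Contribution

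We prove that a closed subanalytic set gives locally well-posed dynamics exactly when it has locally positive reach (Section II). The forces may be nonsmooth in the state and discontinuous in time, which covers piecewise constant controls. We then show that padded polytopes always satisfy the criterion, and we deduce global well-posedness of their CLS (Section III). The role of the assumptions is illustrated in Section IV.

The plan of constructing one distinguished motion and comparing all others with it is Ballard's. He carries out both steps in coordinates that straighten the constraints. Such coordinates do not exist here, so both steps need different proofs.

### B. Notation

One-sided limits are written $v^\pm$, and $\bar v=(v^++v^-)/2$. The closed unit ball is $\mathbb B$, and $a_+=\max(a,0)$. *Definable* means globally subanalytic, that is, definable in $\mathbb R_{\rm an}$. We use the standard properties of this class [14]: closure under first-order definitions, analytic cell decomposition, dimension theory, definable choice, curve selection, and Puiseux expansion in one variable. "For small $t$" means on some interval $(0,\tau)$.

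## II. FRICTIONLESS DYNAMICS ON SUBANALYTIC SETS

We describe the admissible sets and forces in Section II-A and the notion of solution in Section II-B. The criterion for well-posedness follows in Section II-C. The inner product is that of the kinetic energy, so the inertia matrix does not appear.

### A. Admissible Sets and Forces

Let $C\subset\mathbb R^n$ be nonempty, closed and subanalytic, with tangent cone $T(q)$. The normal cone $N(q)$ consists of those $\zeta$ for which $q$ is a nearest point of $C$ to $q+h\zeta$ for some $h>0$. This definition implies:

**(O)** If a curve in $C$ has a two-sided derivative at a point $q$, this derivative is orthogonal to $N(q)$.

The set has *locally positive reach* if every point of some neighborhood of $C$ has a unique nearest point $\Pi(\cdot)$ in $C$. In this case the following holds by [13, Theorem 4.8]. The cones $T(q)$ and $N(q)$ are closed, convex and mutually polar, and $\operatorname{dist}(q+tv,C)=o(t)$ for $v\in T(q)$. Each $q_0\in C$ is the center of a closed ball $W$ on which $\Pi$ is Lipschitz and
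$$
\langle\zeta,q'-q\rangle\le K_0|\zeta||q'-q|^2,\qquad q\in C\cap W,\ \zeta\in N(q),\ q'\in C. \tag{1}
$$
It follows that $N$ has closed graph over $W$, and that $\Pi(q+\zeta)=q$ for $2K_0|\zeta|<1$.

A force $f(t,q,v)$ is *admissible* if its restriction to every compact box is bounded, definable, and Lipschitz in $(q,v)$ uniformly in $t$.

### B. Motions and Impact Laws

A *motion* is a locally Lipschitz curve $q:[t_0,t_1)\to C$ whose velocity $v$ has bounded variation on compact subintervals and satisfies, on $(t_0,t_1)$,
$$
dv=f(t,q,v)\,dt-\zeta\,d\mu,\qquad |v^+|\le|v^-|. \tag{2}
$$
Here $\mu\ge0$ is a measure, and $\zeta(t)$ is a unit vector in $N(q(t))$ for $\mu$-almost every $t$. The *initial state* is $(q_0,v_0)=(q(t_0),v^+(t_0))$, where $v_0\in T(q_0)$. Every motion satisfies
$$
\langle\bar v,\zeta\rangle\ge0\quad\mu\text{-a.e.},\qquad d|v|^2\le2\langle v,f\rangle\,dt. \tag{3}
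$$
At atoms of $\mu$, the first inequality is the energy condition in (2). At other times it follows from (O). The second follows from $d|v|^2=2\langle\bar v,dv\rangle$.

An *impact law* is a rule $v^+=J(t,q,v^-)$, defined for $-v^-\in T(q)$, with
$$
J\in T(q),\qquad v^--J\in N(q),\qquad |J|\le|v^-|.
$$
Under locally positive reach, Moreau's law with restitution $e\in[0,1]$ is an example. It reads $J=(1+e)v_T-ev^-$, where $v_T$ is the projection of $v^-$ onto $T(q)$. If $v^-\perp N(q)$, then $|J|^2=|v^-|^2+|v^--J|^2$, which forces $J=v^-$. Hence a differentiable motion obeys every impact law.

### C. Well-Posedness and Positive Reach

**Theorem 1.** *For a nonempty closed subanalytic set $C$, the following are equivalent.*

1. *$C$ has locally positive reach.*
2. *For every admissible force, initial time and initial state, a motion exists, and any two such motions agree on an initial interval.*
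3. *For every force that is affine in $q$, independent of $v$ and analytic for $t$ near $0$, any two analytic motions starting from the same point at rest at $t=0$ agree on an initial interval.*

*In this case, each admissible force, impact law and initial state determine exactly one maximal motion. Every time $t$ in its domain is followed by an interval $(t,t+\tau)$ on which the motion is analytic and any given finite family of definable conditions on time, position and velocity has constant truth values.*

The theorem rests on three propositions, in which $t_0=0$.

**Proposition 1.** *Let $C$ have locally positive reach and let $f$ be admissible. For every initial state there is a motion $x$, analytic for small $t>0$, such that $\xi=(t,x,\dot x)$ has the following properties.*

- *(a) $\ddot x=O(t^{\delta-1})$ for some $\delta\in(0,1]$, and $g:=f(\xi)-\ddot x\in N(x)$.*
- *(b) $\dot\xi=G(\xi)$ for a definable map $G$.*
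- *(c) For every definable function $F$, either $F(\xi(t))=0$ for small $t$, or $F(\xi(t))\sim ct^\alpha$ with $c\ne0$ and $\alpha\in\mathbb Q$.*

The proof is given in Appendix VI-A. A projection step, similar to the time-stepping scheme used in [10], raises the order of any approximate solution. The difficulty is to show that the resulting exponents have a common denominator. This yields a formal Puiseux series, which is then realized by a true motion.

**Proposition 2.** *In the setting of Proposition 1, every motion with the same initial state equals $x$ for small $t$.*

The proof is given in Appendix VI-B. We magnify $C$ around $x(t)$ at a scale $ct^k$ and follow the John ellipsoid of the part that is accessible at the corresponding energy. In the frame of this ellipsoid, contacts supply almost no energy, while the magnification acts as damping. The deviation from $x$ is therefore smaller than every power of $t$, and the same estimate then shows that it vanishes.

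**Proposition 3.** *If $C$ does not have locally positive reach, then statement 3 of Theorem 1 fails.*

The proof in Appendix VI-C turns two competing nearest points into two motions.

*Proof of Theorem 1.* Propositions 1 and 2 give $1\Rightarrow2$. Setting the force to zero outside a short time interval gives $2\Rightarrow3$, and Proposition 3 gives $3\Rightarrow1$.

If two motions with the same impact law agree up to time $t$, they have the same $q(t)$ and $v^-(t)$, hence the same $v^+(t)$. By statement 2 they agree beyond $t$. Thus they agree on their common domain, and the union of all of them is the maximal motion. The last assertion follows from Propositions 1 and 2 at time $t$, with (c) applied to indicator functions. ∎

**Remark 1.** An analytic Riemannian manifold has local analytic isometric embeddings into Euclidean space by the Janet–Cartan theorem. Analytic inequalities with independent gradients cut out a set of locally positive reach in the image. Hence Theorem 1 contains the local existence and uniqueness theorem of [8], including configuration-dependent inertia.

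## III. RIGID BODIES WITH PATCH CONTACTS

We verify the criterion for padded polytopes in Section III-A and draw the consequences for the CLS in Section III-B.

### A. Admissible Set for Padded Polytopes

Consider finitely many bodies
$$
\mathcal B_i(q)=c_i+R_iP_i+r_i\mathbb B\subset\mathbb R^d,\qquad r_i>0,\quad R_i\in SO(d).
$$
Here $P_i$ is a convex polytope, or any compact convex subanalytic set. It contains the origin, which is the center of mass. At most one body is fixed, and we place its center at $0$.

The poses $q=(c_i,R_i)_i$ of the moving bodies form a closed algebraic submanifold $\mathcal Q$ of a vector space. We give this space the norm
$$
|v|^2=\sum_i\big(m_i|\dot c_i|^2+\operatorname{tr}(\dot R_iI_i\dot R_i^\top)\big),
$$
with masses $m_i>0$ and positive definite second moment matrices $I_i$. Let $\operatorname{pr}_q$ be the orthogonal projection onto $T_q\mathcal Q$. Let $C\subset\mathcal Q$ be the closed definable set on which the bodies have disjoint interiors.

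Two touching bodies have a convex patch $\mathcal B_i\cap\mathcal B_j$ and a unique unit normal $\nu_{ij}$ pointing from $j$ to $i$. For $p$ in the patch, define $n_{ij}(p,q)\in T_q\mathcal Q$ by
$$
\langle n_{ij}(p,q),v\rangle=\nu_{ij}^\top\big(V_i(p)-V_j(p)\big),\qquad V_i(p)=\dot c_i+\dot R_iR_i^\top(p-c_i).
$$

**Proposition 4.** *The set $C$ has locally positive reach, and*
$$
N(q)=\Big\{\zeta_0-\sum\lambda_{ij}n_{ij}(p_{ij},q)\ \Big|\ \zeta_0\perp T_q\mathcal Q,\ \lambda_{ij}\ge0,\ p_{ij}\in\mathcal B_i\cap\mathcal B_j\Big\}, \tag{4}
$$
*where the sum runs over the touching pairs.*

The proof is given in Appendix VI-D. It uses that dilating the centers opens all contacts at once, a device familiar from hard sphere models, cf. [19].

### B. Global Well-Posedness of the CLS and Uniqueness of ECP

In measure form, the CLS reads
$$
\operatorname{pr}_q dv=f(t,q,v)\,dt+\sum_{i<j}n_{ij}(p_{ij},q)\,d\lambda_{ij},\qquad q\in C,\qquad v^+=J(t,q,v^-), \tag{5}
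$$
where $f$ is tangent to $\mathcal Q$ and $v=\dot q$ has locally bounded variation. Each $\lambda_{ij}\ge0$ is a locally finite measure carried by the times at which bodies $i$ and $j$ touch. The ECP $p_{ij}$ is a measurable selection of their patch.

For two planar bodies, $C$ is the set where the SDF of [1] is nonnegative. Up to a positive factor, $n_{12}$ is the contact normal of [1] multiplied by the inverse inertia matrix. With Moreau's law for $e=0$, system (5) is therefore the CLS [1, (6)] with the impact law [1, (8)].

**Theorem 2.** *Let $f$ be admissible, with $|f|\le L(1+|q|+|v|)$ on each bounded time interval for some $L$. Let $J$ be any impact law.*

1. *For every initial state, (5) has a solution on $[0,\infty)$, and its trajectory $(q,v^\pm)$ is unique.*
2. *Impacts and changes of the active features do not accumulate at any time from the right.*
3. *On the set of times at which the graph of touching pairs has no cycle, the measures $\lambda_{ij}$ are unique, and $p_{ij}$ is unique $\lambda_{ij}$-almost everywhere. For two bodies this covers all times.*

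The proof is given in Appendix VI-E. Events may accumulate from the left, as they do for a bouncing body, and the theorem continues the motion uniquely past such times.

## IV. EXAMPLES

The first two examples concern the assumptions of Theorem 2. The third shows why Taylor series do not suffice for Theorem 1.

### A. Sharp Corners

Let the unpadded square $[0,1]^2$ touch the fixed square $[-1,0]^2$. The translations $(-1,0)$ and $(0,-1)$ are tangent to the admissible set, but their sum is not. The tangent cone is not convex, so the set does not have locally positive reach. By Theorem 1, some analytic force produces two different impact-free motions from rest. Thus the padding cannot be omitted.

### B. Smooth Forces

There is a $C^\infty$ force $f(t)$ for which a particle on a half-line with completely inelastic impacts has two motions from rest [4], [8]. Apply this force vertically to the center of a padded box that rests centrally on a larger fixed box. Both motions then solve (5). Hence smooth forces, which suffice within one contact mode [1], do not give uniqueness of whole trajectories.

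### C. Unbounded Contact Forces

Let $C=\{q_2\ge|q_1|^{3/2}\}$, $f=0$, $q_0=0$ and $v_0=(1,0)$. The unique motion follows the boundary at unit speed, and its contact force has order $t^{-1/2}$. Fractional exponents are therefore unavoidable in Proposition 1.

## V. CONCLUSION AND OUTLOOK

Among closed subanalytic sets, locally positive reach is necessary and sufficient for local well-posedness of frictionless dynamics. Padded polytopes have this property in every dimension, and their CLS has a unique global trajectory. Friction and the convergence of discretizations across accumulating events are not treated here.

## VI. APPENDIX

Auxiliary symbols are local to each subsection.

### A. Proof of Proposition 1

Let $\mathbb P$ be the field of convergent real Puiseux series in $t$. Equivalently, it is the field of germs at $0^+$ of definable functions. Let $\mathbb P_l$ be the subfield with exponents in $\frac1l\mathbb Z$, and let $\hat{\mathbb P}$ be the field of formal Puiseux series. The least exponent of a series or vector of series is denoted by $\operatorname{ord}$. We use two published results.

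**(F1)** [15, Section 2]. The extensions $\mathbb R_{\rm an}\subset\mathbb P\subset\hat{\mathbb P}$ are elementary, so first-order statements transfer between them. Every definable function is given piecewise by finitely many terms built from field operations, roots and restricted analytic functions.

**(F2)** [16], [17, Section 7]. Let $A$ be real and $C^\infty$ near $(0,z_0)$. If $\hat z\in\mathbb R[[s]]^d$, with $\hat z(0)=z_0$, formally solves $s^m\,dz/ds=A(s,z)$, then $\hat z$ is the Taylor series of a real $C^\infty$ solution on some interval $[0,s_0)$.

A $\mathbb P$-definable set is the germ of a definable family of real sets indexed by $t$.

A *ball* is a set $B(a,\kappa)=\{y\in\mathbb P^d\mid\operatorname{ord}(y-a)\ge\kappa\}$ with $\kappa\in\mathbb Q$. It is convex over $\mathbb P$. A *nest* is a strictly decreasing sequence of balls $B_j$. It is *generic* if every $\mathbb P$-definable set of dimension less than $d$ misses some $B_j$.

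A function $F$ is *regular* on $B(a,\kappa)$ if it vanishes there, or if
$$
F(a+t^\kappa z)=t^\alpha A(t^{1/l},z)\qquad\text{for all }z\in B(0,0), \tag{6}
$$
where $\alpha\in\mathbb Q$, $A$ is real analytic near $\{0\}\times\mathbb R^d$, and $A(0,\cdot)\not\equiv0$. We call $A(0,\cdot)$ the *leading part*. For a map, regularity is understood componentwise.

**Lemma 1.** *Let $(B_j)$ be a generic nest. Every $\mathbb P$-definable set contains or misses $B_j$ for large $j$. Every $\mathbb P$-definable function is regular on $B_j$ for large $j$.*

*Proof.* The boundary of a definable set has dimension less than $d$, and it meets every segment joining the set to its complement. This proves the first claim. In particular, every definable function eventually has constant sign on $B_j$.

Next let $F\neq0$ be regular on some $B_j$. We show that its leading part is eventually constant. After enlarging $l$, passing to a strictly smaller ball means substituting $z=z_0(s)+s^mz'$, with $s=t^{1/l}$ and $m\ge1$. This turns $A$ into
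$$
\sum_\beta s^{m|\beta|}\,\partial_z^\beta A(s,z_0(s))\,z'^\beta/\beta!.
$$
So $F$ stays regular, and its leading part becomes a polynomial.

If the leading part was already a polynomial of degree $e$, some term with $|\beta|=e$ has order exactly $me$ in $s$, while all terms with $|\beta|>e$ have larger order. The degrees along the nest are therefore bounded. On a ball where the degree is $e\ge1$, some partial derivative of $F$ of order $e-1$ has a nonconstant affine leading part, and so it changes sign. Only finitely many derivatives are involved, and each is definable. Hence this happens for only finitely many $j$.

Now use (F1) and induction on terms. Constants, coordinates, and sums and products of regular functions are regular. Once the leading part is a nonzero constant, reciprocals and roots are regular too. The arguments of a restricted analytic function eventually lie either always outside its cube, where the value is zero, or always inside. In the second case they are analytic in $(s,z)$ and constant at $s=0$, so the composition is regular. By the first claim, a single term represents the given function on $B_j$ for large $j$. ∎

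**Lemma 2.** *Let a closed $\mathbb P$-definable set $X\subset\mathbb P^m$ meet every ball of a nest $(B_j)$. There are $j_0$ and $l$ such that $B_{j_0}$ meets $\mathbb P_l^m$ and the following holds. If a ball $B$ satisfies $B_j\subset B\subset B_{j_0}$ for some $j$ and meets $\mathbb P_l^m$, then it meets $X\cap\mathbb P_l^m$.*

*Proof.* Choose a definable $Z\subset X$ of least dimension $d$ that meets all $B_j$. If $Z$ is split into finitely many pieces, one piece still meets all $B_j$. If $d=0$, we may take $Z$ to be a point, and the claim is clear.

Otherwise, split $Z$ into $C^1$ cells, and subdivide according to the largest Plücker coordinate of the tangent space. After a further cell decomposition we may assume $Z=\sigma(U)$. Here $U\subset\mathbb P^d$ is open, $\sigma$ is a $C^1$ section of a coordinate projection $\pi$, and $|D\sigma|$ is bounded by a real constant.

The nest $(\pi B_j)$ is generic. Suppose instead that a definable set $\Sigma$ of dimension less than $d$ meets all its balls. We may take $\Sigma$ closed and containing $\partial U$. For $y\in Z\cap B_j$, follow a segment in $\pi B_j$ from $\pi y$ to its first point in $\Sigma$. The map $\sigma$ is Lipschitz along this segment, so its value or limit at the endpoint lies in $B_j\cap\overline Z\cap\pi^{-1}\Sigma$. But
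$$
\overline Z\cap\pi^{-1}\Sigma\subset(\overline Z\setminus Z)\cup\sigma(\Sigma\cap U)
$$
is a subset of $X$ of dimension less than $d$. This contradicts the choice of $Z$.

By Lemma 1 there is $j_0$ such that $\pi B_{j_0}\subset U$ and $\sigma$ is regular there. Choose $l$ so that all data in (6), and a center of $B_{j_0}$, involve only exponents in $\frac1l\mathbb Z$. Then $\sigma$ maps $\pi B_{j_0}\cap\mathbb P_l^d$ into $\mathbb P_l^m$. A ball $B$ as in the statement meets $Z$, so the derivative bound gives $\sigma(\pi B)\subset B$. For $a\in B\cap\mathbb P_l^m$, the required point is $\sigma(\pi a)$. ∎

**Step 1: Approximate solutions.** Let $X\subset\mathbb P^{4n}$ be the closed definable set of points
$$
y=\big(x,\ tv,\ t^2g,\ t^2f(t,x,v)\big),\qquad x\in C\cap W,\quad|v-v_0|\le1,\quad g\in N(x).
$$
Let $X^0$ consist of those $y\in X$ that differ from $y^0=(q_0+tv_0,tv_0,0,0)$ by a term of order greater than $1$. It is nonempty, as we may take $x=\Pi(q_0+tv_0)$, $v=v_0$ and $g=0$. The equation of motion is $\mathcal Ly=0$, where
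$$
\mathcal Ly=(y_2-t\dot y_1,\ \ t\dot y_2-y_2+y_3-y_4).
$$
The linear map $\mathcal L$ acts on each power of $t$ separately, and $\mathcal Ly^0=0$. We claim that
$$
\operatorname{ord}(\mathcal Ly-\mathcal L\tilde y)=\operatorname{ord}(y-\tilde y)\qquad\text{for }y,\tilde y\in X^0. \tag{7}
$$
Write $y-\tilde y=t^\kappa(a_1,a_2,a_3,a_4)+o(t^\kappa)$ with $a\ne0$ and $\kappa>1$. The Lipschitz bound on $f$ gives $a_4=0$. Applying (1) at both points gives $\langle a_1,a_3\rangle\ge0$, because $y_3$ and $\tilde y_3$ tend to zero. The coefficient of $t^\kappa$ in $\mathcal L(y-\tilde y)$ is $(a_2-\kappa a_1,(\kappa-1)a_2+a_3)$. If it vanished, then $a_3=-\kappa(\kappa-1)a_1$, and hence $a=0$. This proves (7).

Every finite order $\kappa=\operatorname{ord}\mathcal Ly>1$ can be raised. First replace $v$ by $\dot x$, which changes $y$ only at orders $\ge\kappa$. Then $\mathcal Ly=(0,r)$, where $r=t^2(\ddot x+g-f)$ has order $\ge\kappa$. With $\omega=\kappa(\kappa-1)$, put
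$$
z=x+(t^2g-r)/\omega,\qquad\tilde x=\Pi(z),\qquad t^2\tilde g=\omega(z-\tilde x).
$$
Since $x=\Pi(x+t^2g/\omega)$, the difference $w=\tilde x-x$ has order $\ge\kappa$. Moreover, $t^2(\tilde g-g)=-r-\omega w$. The triple $(\tilde x,\dot{\tilde x},\tilde g)$ thus defines a point of $X^0$ with residual
$$
(t^2\ddot w-\omega w)-t^2\big(f(t,\tilde x,\dot{\tilde x})-f(t,x,\dot x)\big).
$$
Both terms have order greater than $\kappa$.

**Step 2: A formal solution.** If $\mathcal L$ has a zero in $X^0$, call it $\hat y$. Otherwise, $\kappa^*=\sup_{X^0}\operatorname{ord}\mathcal Ly$ is not attained. Choose $y^j\in X^0$, $j\ge1$, whose residual orders $\kappa_j$ increase strictly to $\kappa^*$. By (7), the balls $B_j=B(y^j,\kappa_j)$ form a nest. Take $j_0$ and $l$ from Lemma 2.

Every $B_j$ with $j\ge j_0$ meets $\mathbb P_l^{4n}$. If not, the least exponent $\kappa$ of $y^j$ outside $\frac1l\mathbb Z$ satisfies $\kappa_{j_0}\le\kappa<\kappa_j$. Lemma 2, applied to $B(y^j,\kappa)$, gives $\tilde y\in X^0\cap\mathbb P_l^{4n}$ with $\operatorname{ord}(y^j-\tilde y)=\kappa$. Then (7) gives $\operatorname{ord}\mathcal L\tilde y=\kappa\notin\frac1l\mathbb Z$, which is impossible.

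Lemma 2 now provides points $\tilde y^j\in B_j\cap X^0\cap\mathbb P_l^{4n}$. Their residual orders lie in $[\kappa_j,\kappa^*)\cap\frac1l\mathbb Z$, which forces $\kappa^*=\infty$. Hence they converge in $\hat{\mathbb P}^{4n}$ to some $\hat y$ with $\mathcal L\hat y=0$. Since $X$ is closed, $\hat y$ satisfies its defining conditions.

In both cases we obtain formal series with
$$
\ddot{\hat x}=f(t,\hat x,\dot{\hat x})-\hat g,\qquad\hat x\in C\cap W,\qquad\hat g\in N(\hat x),\qquad\operatorname{ord}(\hat x-q_0-tv_0)>1. \tag{8}
$$

**Step 3: A true motion.** The chain rule for definable $C^1$ maps holds in $\hat{\mathbb P}$, because it holds in the dense subfield $\mathbb P$ and differentiation is continuous.

Partition $C\cap W$ into analytic cells. If the cell containing $\hat x$ is open, then $\hat g=0$. Otherwise it is the zero set of a definable analytic submersion $h$ on an open set. By (O), $\hat g$ lies in the range of $Dh(\hat x)^\top$. Differentiating $h(\hat x)=0$ twice gives
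$$
\hat g=Dh^\top(Dh\,Dh^\top)^{-1}\big(Dh\,f+D^2h[\dot{\hat x},\dot{\hat x}]\big).
$$
Thus $\hat\xi=(t,\hat x,\dot{\hat x})$ solves $\dot{\hat\xi}=G(\hat\xi)$ for a definable $G$.

Take a $\mathbb P$-definable cell of least dimension $d$ containing $\hat\xi$. It is a graph over $d$ coordinates, so $\hat\xi=\sigma(t,\hat u)$, where $\sigma$ is definable and $\hat u=\pi\hat\xi$. By minimality, $\hat u$ lies in no $\mathbb P$-definable set of dimension less than $d$. It is therefore an interior point of every $\mathbb P$-definable set containing it. Consequently, the balls $B(u_j,j)$ around the truncations $u_j$ of $\hat u$ at order $j$ form a generic nest when $d>0$.

We construct a real solution of $\dot u=\pi G(\sigma(t,u))$ with asymptotic expansion $\hat u$. For $d=0$ there is nothing to do. For $d>0$, Lemma 1 makes the right-hand side regular on some $B(u_j,j)$. Substitute $u=u_j+t^jz$ and $t=s^l$, with $l$ sufficiently divisible. On a fixed compact box in $z$, the identity (6) transfers to $\hat{\mathbb P}$ and to small real $t$. The equation then has the form required in (F2), which supplies $u(t)$.

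Let $D$ be a definable set containing $(t,\hat u)$. Since $\hat u$ is an interior point of its fiber, there is $j$ such that $D$ contains all real points $(t,u)$ with $t$ small and $|u-u_j(t)|\le t^{j-1}$. Hence it contains $(t,u(t))$. For $\xi(t)=\sigma(t,u(t))$ we conclude:

**(T)** Every definable condition satisfied by $\hat\xi$ is satisfied by $\xi(t)$ for small $t$.

The map $\sigma$ is $C^1$ near $(t,\hat u)$, since its non-$C^1$ locus has fibers of dimension less than $d$ for small $t$. By the chain rule, $\partial_t\sigma+\partial_u\sigma\,\pi G(\sigma)=G(\sigma)$ holds at $(t,\hat u)$. It therefore holds at $(t,u(t))$, which proves (b).

Applying (T) to (8) and to the orders of the derivatives of $\hat x$ shows that $\xi=(t,x,\dot x)$, where $x$ has the required initial state and satisfies (a). Since $\ddot x$ is integrable, $x$ is a motion. Applying (T) to the leading term of $F(\hat\xi)$, or to $F(\hat\xi)=0$, gives (c). Finally, $\xi$ stays in one analytic cell on which $G$ is analytic. In the coordinates of this cell it solves an analytic ODE, so it is analytic for small $t>0$. ∎

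### B. Proof of Proposition 2

Fix $\rho_*\le1$ smaller than half the radius of $W$. A function of small $t$ and $\rho\in(0,\rho_*)$ is called *tame* if it has the form $F(\xi(t),\rho)$ with $F$ definable.

By Proposition 1(c), $\xi(t)$ stays in one cell of any given cell decomposition for small $t$. Given finitely many tame functions, we can therefore cut their domain along finitely many continuous graphs $\rho_i(t)\sim c_it^{\alpha_i}$ into open *bands*, on which the functions are analytic and have constant sign. We count $\rho=\rho_*$ among these graphs. The lowest band contains $\{\rho\le t^M\}$ for some $M$ and small $t$. Put
$$
\partial_1=t\,\partial_t,\qquad\partial_2=\rho\,\partial_\rho,\qquad D_k=\partial_1+k\partial_2 .
$$
By Proposition 1(b), these derivatives of a tame function, extended by zero off the bands, are tame. Along a curve $\rho=ct^k$, the operator $D_k$ is differentiation with respect to $s=\log t$.

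**Lemma 3.** *Let $Y$ be a bounded tame vector function, let $\sigma_1,\dots,\sigma_n$ be bounded positive tame functions, and let $\varepsilon>0$. Let $\Omega_k$ be the set of points near which these functions are analytic and at which*
$$
|D_kY|\le\varepsilon,\qquad|D_k^2Y|\le\varepsilon,\qquad D_k\log\sigma_i\ge-\varepsilon\quad\text{for all }i. \tag{9}
$$

- *(a) For each real $k>1$ there are $\eta,\tau_0>0$ with the following property. If $\tau\le\tau_0$ and $\tau^\eta\le c\le\tau^{-\eta}$, then some $c'\in[c,\frac98c]$ satisfies $(t,c't^k)\in\Omega_k$ for all $0<t\le\tau$.*
- *(b) For each sufficiently large $k$, the set $\Omega_k$ contains all $(t,\rho)$ with $t$ small and $\rho\le t^k$.*

*Proof.* After reducing $\varepsilon$, we may treat the components of $Y$ separately.

(a) Choose bands on which the functions are analytic and each one-sided inequality in (9) holds everywhere or fails everywhere. Suppose a band contains a curve $\rho=c't^k$ for all small $t$. Failure of an inequality there would make $Y$ or some $\sigma_i$ unbounded as $s\to-\infty$. So this band lies in $\Omega_k$.

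Choose $\eta$ smaller than all nonzero $|\alpha_i-k|$. Around each $c_i$ with $\alpha_i=k$, choose an open interval. Make these intervals so short that their union covers no interval $[c,\frac98c]$, and pick $c'$ outside the union. For $t\le\tau$ we have $t^\eta\le c'\le2t^{-\eta}$. If $\tau_0$ is small, the curve $c't^k$ therefore meets none of the graphs $\rho_i$, and it stays in one band.

(b) For a bounded scalar tame $Y$ and fixed $t$, Puiseux expansion gives $\partial_2Y\to0$ as $\rho\to0$. After refining the bands, we thus have $|\partial_2Y|\le t$ on the lowest one. We also have $|\partial_1Y|\le\varepsilon/2$ there. Otherwise $\partial_1Y$ or $-\partial_1Y$ would exceed $\varepsilon/2$ on the whole lowest band. That band contains segments $[t_1,t_2]\times\{\rho\}$ with $t_2/t_1$ arbitrarily large, so $Y$ would be unbounded.

Apply the same argument to $\partial_1Y$ and $\partial_2Y$, restricted to this band. On a smaller lowest band we get $|\partial_1^2Y|\le\varepsilon/2$ and $|\partial_2\partial_1Y|,|\partial_2^2Y|\le t$. These bands do not depend on $k$. For each large $k$, the first two inequalities of (9) follow for small $t$ and $\rho\le t^k$.

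For fixed $t$ we have $\sigma_i\sim a(t)\rho^r$ as $\rho\to0$, with $r\ge0$. The exponent $r=\lim_{\rho\to0}\partial_2\sigma_i/\sigma_i$ is a definable function of $\xi$ with rational values. It thus takes finitely many values and is constant for small $t$. By Proposition 1(c), $a(t)\sim ct^\alpha$ with $c>0$. If $r=0$, boundedness gives $\alpha\ge0$. In all cases $\alpha+kr\ge0$ for large $k$. The tame function $\sigma_i/(ct^\alpha\rho^r)$ lies in $[\frac12,2]$ on a lowest band. Applying the preceding bounds to it, with $\varepsilon/2$ in place of $\varepsilon$, gives $D_k\log\sigma_i\ge\alpha+kr-\varepsilon\ge-\varepsilon$. ∎

**Step 1: A moving frame.** Put $b=-t^2g/\rho$ and
$$
S=\{u\in\mathbb B\mid x+\rho u\in C,\ \langle b,u\rangle\le1\},\qquad K=\operatorname{conv}S+\rho\mathbb B .
$$
Then $0\in S$, and (1) gives
$$
\langle b,u\rangle\ge-K_0t^2|g|\qquad\text{on }S. \tag{10}
$$
Since $\rho|b|=t^2|g|\to0$, we have $|u|\le2$ and $|\langle b,u\rangle|\le2$ on $K$ for small $t$.

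By John's theorem [18], the convex body $K$ contains an ellipsoid whose $n$-fold dilation about its center contains $K$. Definable choice therefore gives tame functions $a$ and $\Lambda=Q\operatorname{diag}(\sigma_i)$, with $Q$ orthogonal and $\sigma_i>0$, such that
$$
a+\Lambda\mathbb B\subset K\subset a+n\Lambda\mathbb B .
$$
The functions $a$, $Q$, $\Lambda$, $\beta_0=\langle b,a\rangle$ and $\beta=\Lambda^\top b$ are bounded in terms of $n$. For $u\in K$ write $y=\Lambda^{-1}(u-a)$. Then $|y|\le n$, and $|\Lambda^{-1}u|\le2n$ because $0\in K$.

Call $(u,\zeta)$ a *contact pair* if $u\in S$ and $\zeta$ is a unit vector in $N(x+\rho u)$. For such a pair, (1) gives $\langle\zeta,\tilde u-u\rangle\le K_1\rho$ for all $\tilde u\in K$, where $K_1=4K_0+1$. Taking $\tilde u=0$, and then maximizing over $a+\Lambda\mathbb B$, we get
$$
\langle\zeta,u\rangle\ge-K_1\rho,\qquad|\Lambda^\top\zeta|\le\langle\zeta,u-a\rangle+K_1\rho. \tag{11}
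$$

Fix bands on which $a$ and $\Lambda$ are analytic. On them, assign to each contact pair the vector $\psi\in\mathbb R^2$ with components
$$
\psi_1=\frac{\langle t\dot x/\rho+\partial_1a+(\partial_1\Lambda)y,\zeta\rangle}{|\Lambda^\top\zeta|},\qquad
\psi_2=\frac{\langle u+\partial_2a+(\partial_2\Lambda)y,\zeta\rangle}{|\Lambda^\top\zeta|}.
$$
For fixed $(t,\rho)$ these vectors form a compact set. Choose two of them with maximal absolute determinant. If all determinants vanish, choose one of maximal length twice. By Cramer's rule, every $\psi$ is a combination of the chosen two with coefficients in $[-1,1]$.

By definable choice, the two vectors come from tame contact pairs $(u^1,\zeta^1)$ and $(u^2,\zeta^2)$. Set $u^i=0$ off the bands and where no contact pair exists. Let $y^i=\Lambda^{-1}(u^i-a)$.

We apply Lemma 3 to the $\sigma_i$ and to the vector $Y$ that collects $a,Q,\Lambda,\beta_0,\beta,y^1,y^2$ and the indicator function of the bands. None of these depends on $k$ or $\varepsilon$. From now on a prime denotes $D_k$.

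On $\Omega_k$, apply (O) to $x+\rho u^i\in C$. This gives
$$
\langle t\dot x/\rho+ku^i+a'+\Lambda'y^i+\Lambda(y^i)',\zeta^i\rangle=0 .
$$
Thus $|\psi_1+k\psi_2|\le|(y^i)'|\le\varepsilon$ for the two chosen pairs. Consequently, every contact pair satisfies
$$
|\langle t\dot x/\rho+ku+a'+\Lambda'y,\zeta\rangle|\le2\varepsilon|\Lambda^\top\zeta|\qquad\text{on }\Omega_k. \tag{12}
$$

**Step 2: A first bound.** Let $q$ be any motion with the initial state of $x$. Put $w=q-x$ and
$$
\Delta(t)=\max\big\{|w|,\ t|\dot w^+|,\ t\langle-g,w\rangle_+^{1/2}\big\}.
$$
Apply (1) at $q(t)=q_0+O(t)$, with the comparison point $x(\sqrt t)=q_0+\sqrt t\,v_0+O(t^{(1+\delta)/2})$. This yields $\langle\zeta,v_0\rangle\le O(t^{\delta/2})$ for unit normals $\zeta$ at $q(t)$.

Since $\mu$ has finite mass near $0$, equation (2) gives $\langle v-v_0,v_0\rangle\ge-O(t^{\delta/2})$. By (3), $|v|^2\le|v_0|^2+O(t)$. Hence
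$$
|v-v_0|^2=|v|^2-|v_0|^2-2\langle v-v_0,v_0\rangle=O(t^{\delta/2}).
$$
Together with Proposition 1(a), this shows that $\Delta=O(t^{k_0})$ for $k_0=1+\delta/4$.

**Step 3: Contraction.**

**Lemma 4.** *There are $\varepsilon,\theta\in(0,1)$, depending only on $n$ and $k_0$, with the following property. For each $k\ge k_0$ there is $\tau_1>0$ such that, if $\tau\le\tau_1$, $c>0$, and*
$$
(t,ct^k)\in\Omega_k,\qquad\Delta(t)\le ct^k\qquad\text{for all }t\in[\theta\tau,\tau],
$$
*then $\Delta(\tau)\le\frac12c\tau^k$.*

*Proof.* In this proof, the constants in $O(\cdot)$ depend only on $n$. We work in the time $s=\log t$ along $\rho=ct^k$, with right-continuous velocities. Put
$$
u=w/\rho,\qquad p=t\dot w/\rho,\qquad\gamma=\langle b,u\rangle .
$$
Then $\Delta/\rho=\max\{|u|,|p|,\gamma_+^{1/2}\}$, so $u\in S$ and $|p|\le1$. Equation (2) becomes
$$
u'=p-ku,\qquad dp=\big((1-k)p-b+\phi\big)ds-(t/\rho)\,\zeta\,d\mu, \tag{13}
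$$
where $\phi=t^2\big(f(t,q,v)-f(t,x,\dot x)\big)/\rho$. By the Lipschitz bound on $f$ and by (10), we can choose $\tau_1$, independently of $c$, so that
$$
|\phi|\le\varepsilon,\qquad\gamma\ge-\varepsilon,\qquad(k+2)K_1\tau_1\,\mu((0,\tau_1])\le\varepsilon. \tag{14}
$$
Define a frame velocity and an energy by
$$
V=a'+\Lambda'y-2\varepsilon(u-a),\qquad H=\tfrac12|p-V|^2+\gamma .
$$
The function $V$ is Lipschitz in $s$. Moreover, $V=O(\varepsilon)$ and $H=O(1)$.

We first bound the work of the contact forces. By (3), $-\langle\bar p,\zeta\rangle\le\langle t\dot x/\rho,\zeta\rangle$. Inserting (12) and then (11) gives
$$
-\langle\bar p-V,\zeta\rangle\le(k+2)K_1\rho\qquad\mu\text{-a.e.} \tag{15}
$$

For the other terms, let
$$
A=\Lambda'\Lambda^{-1}=Q'Q^\top+Q\operatorname{diag}(\sigma_i'/\sigma_i)Q^\top .
$$
The first summand is skew-symmetric, so (9) gives $\langle Az,z\rangle\ge-\varepsilon|z|^2$ for all $z$. Differentiating $u=a+\Lambda y$ gives
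$$
\Lambda y'=(p-V)-ku-2\varepsilon\Lambda y .
$$
Using (9), $|\Lambda^{-1}u|\le2n$, $u'=O(k)$ and $\gamma=\beta_0+\langle\beta,y\rangle$, we obtain
$$
\begin{aligned}
V'&=a''+\Lambda''y+A\Lambda y'-2\varepsilon(u'-a')=A(p-V)+O(k\varepsilon),\\
\gamma'&=\beta_0'+\langle\beta',y\rangle+\langle b,\Lambda y'\rangle=\langle b,p-V\rangle-k\gamma+O(\varepsilon).
\end{aligned}
$$

Now $dH=\langle\bar p-V,\,dp-V'ds\rangle+\gamma'ds$. The two terms $\pm\langle b,p-V\rangle$ cancel, and (13)–(15) give
$$
\begin{aligned}
dH&\le\big(-(k-1)|p-V|^2-k\gamma+O(k\varepsilon)\big)ds+(k+2)K_1t\,d\mu\\
&\le\big(-(k-1)H+O(k\varepsilon)\big)ds+(k+2)K_1t\,d\mu .
\end{aligned}
$$
The last term has total mass at most $\varepsilon$. Since $k/(k-1)\le k_0/(k_0-1)$, integration from $\theta\tau$ yields
$$
H\le O\Big(\theta^{(k_0-1)/2}+\frac{k_0\,\varepsilon}{k_0-1}\Big)\qquad\text{for }t\in[\sqrt\theta\,\tau,\tau].
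$$
Choose $\theta\le1/16$ and $\varepsilon$ so small, in terms of $n$ and $k_0$, that this forces $|p|\le\frac14$ and $\gamma\le\frac14$ on that interval. Integrating $u'=p-ku$ over it gives $|u|\le\sqrt\theta+\frac14\le\frac12$ at $t=\tau$. Hence $\Delta(\tau)\le\frac12c\tau^k$. ∎

**Step 4: Conclusion.** Fix $\varepsilon$ and $\theta$ from Lemma 4. Suppose that $k=\sup\{\kappa\mid\Delta=O(t^\kappa)\}$ is finite. Then $k\ge k_0$. Take $\eta$ from Lemma 3(a), and reduce it so that $\theta^{-\eta/2}\le\frac98$. For $0<\lambda\le1$ put
$$
h_\lambda(t)=t^k\max\{\lambda t^{-\eta/2},\ t^{\eta/2}\}.
$$
Choose $\tau_0$ so small that Lemmas 3(a) and 4 apply, that $\frac98\tau_0^{\eta/2}\le1$, and that $\Delta\le h_1$ on $(0,\tau_0]$.

Assume $\Delta\le h_\lambda$ on $(0,\tau_0]$, and let $\tau\le\tau_0$. The number $c=\frac98h_\lambda(\tau)/\tau^k$ lies in $[\tau^\eta,\tau^{-\eta}]$, and $\Delta\le ct^k$ on $[\theta\tau,\tau]$. Apply Lemma 4 with the constant $c'$ from Lemma 3(a). It gives
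$$
\Delta(\tau)\le\tfrac12\big(\tfrac98\big)^2h_\lambda(\tau)\le h_{3\lambda/4}(\tau).
$$
Iterating, we obtain $\Delta\le t^{k+\eta/2}$ on $(0,\tau_0]$, which contradicts the definition of $k$.

Hence $\Delta=O(t^\kappa)$ for every $\kappa$. Choose $k\ge k_0$ as in Lemma 3(b). Then choose $\tau_0$ so small that $\Delta\le t^k$ on $(0,\tau_0]$ and Lemmas 3(b) and 4 apply there. For every $c\le1$, the bound $\Delta\le ct^k$ on $(0,\tau_0]$ now implies the same bound with $c/2$. Therefore $\Delta=0$ on $(0,\tau_0]$. ∎

### C. Proof of Proposition 3

Some $q_0\in C$ is a limit of points with two nearest points in $C$. Curve selection gives definable curves $z(t)$, $x(t)$, $y(t)$ tending to $q_0$, such that $x(t)\ne y(t)$ are both nearest to $z(t)$ for small $t>0$. After substituting a suitable even power of $t$, all three curves are analytic and even near $0$.

Write $w=y-x=t^\kappa(w_0+O(t^2))$ with $w_0\ne0$ and $\kappa\ge2$. Put $\omega=\kappa(\kappa-1)$ and
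$$
g_x=\omega(z-x)/t^2\in N(x),\qquad g_y=\omega(z-y)/t^2\in N(y).
$$
Both functions are analytic at $0$, and
$$
h:=(\ddot y+g_y)-(\ddot x+g_x)=\ddot w-\omega w/t^2=O(t^\kappa).
$$
The matrix $hw^\top/|w|^2$ is therefore analytic at $0$, and so is the force
$$
f(t,q)=\ddot x+g_x+\frac{hw^\top}{|w|^2}\,(q-x).
$$
It satisfies $\ddot x=f(t,x)-g_x$ and $\ddot y=f(t,y)-g_y$. Thus $x$ and $y$ are analytic motions from $q_0$ at rest, and they differ for all small $t>0$. ∎

### D. Proof of Proposition 4

Within $\mathcal Q$, the set $C$ is defined by the compact family of quadratic inequalities
$$
\varphi(q)=|y_i-y_j|^2-(r_i+r_j)^2\ge0,\qquad y_i=c_i+R_ia_i,\quad y_j=c_j+R_ja_j,
$$
indexed by $i<j$ and $(a_i,a_j)\in P_i\times P_j$.

If $\varphi$ is active at $q\in C$, then $y_i-y_j=(r_i+r_j)\nu_{ij}$ is the point of least norm in the convex set $(c_i+R_iP_i)-(c_j+R_jP_j)$. The points $p=y_i-r_i\nu_{ij}$ obtained in this way make up the patch. Since $\nu_{ij}^\top V_i$ and $\nu_{ij}^\top V_j$ are constant along lines parallel to $\nu_{ij}$, we have
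$$
\operatorname{pr}_q\nabla\varphi=2(r_i+r_j)\,n_{ij}(p,q).
$$
The convex set above contains $c_i-c_j$. Hence the dilation field $E(q)=(c_i,0)_i\in T_q\mathcal Q$ satisfies
$$
\langle n_{ij}(p,q),E(q)\rangle=\nu_{ij}^\top(c_i-c_j)\ge r_i+r_j. \tag{16}
$$

Let $\tilde N(q)$ be the right-hand side of (4). It is convex, because $n_{ij}$ is affine in $p$ and the patches are convex. It is closed by (16) and compactness of the patches.

For $q,q'\in\mathcal Q$, the component of $q'-q$ normal to $T_q\mathcal Q$ is $O(|q'-q|^2)$. For $q'\in C$, expanding $\varphi(q')\ge0$ therefore gives $-\langle n_{ij}(p,q),q'-q\rangle\le O(|q'-q|^2)$. Every $\zeta\in\tilde N(q)$ satisfies $|\zeta_0|\le|\zeta|$ and, by (16),
$$
\sum\lambda_{ij}(r_i+r_j)\le|E(q)||\zeta|. \tag{17}
$$
Hence (1) holds for $\tilde N$, uniformly for $q$ in bounded sets. In particular, $\tilde N(q)\subset N(q)$.

Conversely, let $q$ be a nearest point to $z$, and suppose $z-q\notin\tilde N(q)$. Separation gives $v\in T_q\mathcal Q$ with $\langle z-q,v\rangle>0$ and $\langle n_{ij}(p,q),v\rangle\ge0$ for all patch points. Adding a small multiple of $E(q)$ makes all these inequalities strict. By compactness of the family of constraints, a smooth curve in $\mathcal Q$ with this initial velocity stays in $C$ for a short time. It moves closer to $z$, which is a contradiction. Thus $N=\tilde N$.

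Finally, if $q$ and $q'$ are both nearest to $z$, then
$$
|q'-q|^2=2\langle z-q,q'-q\rangle\le2K_0|z-q||q'-q|^2 .
$$
So $q=q'$ whenever $z$ is close enough to a given point of $C$. ∎

### E. Proof of Theorem 2

Since $v=\operatorname{pr}_qv$, the part of $dv$ normal to $\mathcal Q$ equals $(\frac{d}{dt}\operatorname{pr}_q)v\,dt$. By (4), every solution of (5) is therefore a motion. Conversely, definable choice gives Borel functions of $(q,\zeta)$ that realize the decomposition (4), and (17) makes the resulting measures locally finite. Hence the trajectories of (5) are exactly the motions in $C$ that obey $J$.

By Proposition 4 and Theorem 1, there is a unique maximal trajectory, defined on some $[0,t_1)$. It satisfies statement 2, because the active features are described by finitely many definable conditions.

Suppose $t_1<\infty$. By (3), the growth condition and Gronwall's inequality, $q$ and $v$ are bounded. Since $E$ is linear and tangent to $\mathcal Q$, equations (5) and (16) give
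$$
\sum(r_i+r_j)\,d\lambda_{ij}\le d\langle v,E(q)\rangle-\big(\langle v,E(v)\rangle+\langle f,E(q)\rangle\big)dt .
$$
So all $\lambda_{ij}$ have finite mass on $(0,t_1)$, and $v$ has bounded variation there. Thus $q(t_1)\in C$ and $v^-(t_1)\in-T(q(t_1))$ exist. Applying $J$ and then Proposition 1 extends the motion, which contradicts maximality. This proves statement 1.

For statement 3, take two families $(\lambda_{ij},p_{ij})$ that belong to the trajectory, and pass to densities with respect to a common measure. At almost every time, both families produce the same total force and torque on each moving body.

A graph with an edge and no cycle has at least two leaves, so one leaf is a moving body $i$. Let $j$ be its neighbor. The force on body $i$ determines the density of $\lambda_{ij}$. Where this density is positive, the torque determines $(p_{ij}-c_i)\wedge\nu_{ij}$. This fixes $p_{ij}$, because the patch lies in a hyperplane orthogonal to $\nu_{ij}$. Subtracting this contact and repeating the argument on the remaining edges completes the proof. ∎
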